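# An Erlang Bound for Online Minimum Converter Wavelength Assignment in Multi-Fiber Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many wavelength converters an optical network needs when routed lightpaths receive their wavelengths one at a time and are never retuned. Suppose that every link has $\kappa$ fibers with the same $W$ wavelengths and never carries more than $(\kappa-t)W$ lightpaths. We give a randomized rule that rejects no lightpath. For every topology and every sequence of arrivals and departures fixed in advance, it converts a given lightpath at a given node with probability at most twice Erlang's loss probability, and hence at most $2/(t+1)$. For large $\kappa$ and $t\le\sqrt\kappa$, no online algorithm has a worst case that is better by more than a constant factor, even on a line. For traffic without departures, fixed $W$, and at most $\kappa$ fibers per link, we show that the optimal worst-case number of converters per used link is $\Theta(\kappa^{1/2})$ for deterministic algorithms and, in expectation, $\Theta(\kappa^{1/3})$ for randomized ones.

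**Keywords:** Optical Networks, Wavelength Conversion, Online Algorithms

## 1 Introduction

A lightpath in an optical network occupies one wavelength on each link of its route, and it needs a converter wherever that wavelength changes. Installing several fibers on a link makes each wavelength available several times, which reduces the need for conversion. A network planner therefore wants to know at what rate fibers can be exchanged for converters.

Koster and Zymolka [10] studied the Minimum Converter Wavelength Assignment Problem (MCWAP), in which all lightpaths are known beforehand. They found that realistic multi-fiber instances need very few converters, which supports dimensioning and routing a network first and assigning wavelengths afterwards. Further evidence for special topologies is given in [9, 12]. In operation, however, lightpaths come and go, and an established lightpath should not be retuned. For this setting, the literature offers approximate blocking models under random traffic [6], worst-case bounds on the number of wavelengths in rings and trees [8], and algorithms that minimize the converters of a single new request [16]. We know of no earlier tight worst-case bound on the number of converters as a function of the number of fibers.

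In this paper, we derive such bounds for arbitrary topologies and routes. We assume that all fibers carry the same $W$ wavelengths and that the requests do not depend on the random choices of the algorithm. Our main result concerns links on which the load always leaves the capacity of $t$ of the $\kappa$ fibers unused. A simple rule then converts each lightpath at each node with probability at most $2B\le 2/(t+1)$. Here $B$ is Erlang's loss probability for $\kappa$ servers and carried load $\kappa-t$. Erlang's formula describes Poisson traffic with lost calls, whereas here the traffic is arbitrary and no call is lost.

We complement this bound with lower bounds, and we also settle the case without departures for fixed $W$. Table 1 gives an overview.

| traffic | deterministic | randomized |
|---|---|---|
| static, known beforehand (from [1]) | $O(1)$ | $O(1)$ |
| arrivals only, at most $\kappa$ fibers, no spare capacity | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{1/3})$ |
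| arrivals and departures, $\kappa$ fibers, $t\le\sqrt\kappa$ spare | $\Theta(\kappa)$ | $\Theta(\kappa/(t+1))$ |

Table 1: Optimal worst-case expected number of converters per used link, for fixed $W\ge2$ and large $\kappa$

The closest work in method comes from outside optical networking. Bansal and Kuszmaul [4] handle deletions in load balancing by imitating a process that draws a uniformly random free slot. We borrow their idea of maintaining an exchangeable distribution, but use a different distribution. Our randomized algorithm for arrivals adapts the Gaussian fixed point walk of Liu, Sah and Sawhney [11], which builds on [3]. Alon and Graur [2] study online necklace splitting in a different model, where beads are revealed singly, and obtain the exponent $2/3$.

## 2 Problem Description

Let $\mathcal N=(N,L)$ be an undirected network and $\Lambda=\{1,\dots,W\}$ the spectrum, with $W\ge2$. Link $\ell$ has $\kappa_\ell$ fibers, so each wavelength can be used $\kappa_\ell$ times on it. We allow parallel links. Subdividing them changes only the constants in our lower bounds.

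A *request sequence* is a finite sequence of arrivals and departures of lightpaths, each with a prescribed simple path as its route. The number of active lightpaths on $\ell$ never exceeds a known integer $M_\ell$ with $1\le M_\ell\le\kappa_\ell W$. We call
$$t_\ell=\kappa_\ell-M_\ell/W$$
the number of *spare fibers*. It need not be an integer. We omit the index $\ell$ when we consider one link or when all links agree.

An *online algorithm* gives each arriving lightpath an available wavelength on every link of its route, without knowing later requests. These wavelengths stay fixed until the lightpath departs. A *transit* is a lightpath together with one of its intermediate nodes. It uses a converter if the wavelengths on its two sides differ. For a randomized algorithm, the request sequence is fixed before the random choices are made.

An algorithm has *cost at most* $\gamma$ on a class of instances if, after every request, the expected number of converters in use is at most $\gamma$ times the number of links used so far. Converting at every transit has cost at most $M$.

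For comparison, static MCWAP always has a solution with at most $W-1$ converters per used link. To see this, fill each used link with one-link lightpaths and concatenate all lightpaths into a necklace whose bead types are the links. By Alon's theorem [1], a necklace with $n$ types, each occurring a multiple of $W$ times, can be shared equally among $W$ parties with at most $(W-1)n$ cuts. The parties are the wavelengths.

## 3 The Erlang Bound

The assignment formulation of MCWAP has a fractional solution without converters, in which every lightpath is spread uniformly over $\Lambda$ [10, Lemma 1]. In this section, we round that solution online.

### 3.1 Completion Rule

Consider one link. Let $\Omega$ be the set of words of length $M$ over $\Lambda$ in which no letter occurs more than $\kappa$ times. Let $X=(X_1,\dots,X_M)$ be uniform in $\Omega$. Its distribution is invariant under permutations of the positions.

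If $j<M$ lightpaths are active on the link, with wavelengths $x_1,\dots,x_j$, define
$$q(\lambda)=\Pr(X_{j+1}=\lambda\mid X_1=x_1,\dots,X_j=x_j). \tag{1}$$
Since $M\le\kappa W$, every feasible state extends to a word in $\Omega$. Thus $q$ is well defined, and it vanishes on exhausted wavelengths. If $\lambda$ is in use $n_\lambda$ times, the number of extensions is $(M-j)!$ times the coefficient of $z^{M-j}$ in $\prod_\lambda\sum_{i\le\kappa-n_\lambda}z^i/i!$. Hence $q$ can be computed in time polynomial in $\kappa W$.

Let an arriving lightpath meet the distributions $q_1,\dots,q_h$ along its route. The *completion rule* chooses its wavelengths as follows.

1. Draw $\lambda_1$ from $q_1$.
2. Given $\lambda_i$, keep it on the next link with probability $\min\{1,q_{i+1}(\lambda_i)/q_i(\lambda_i)\}$. Otherwise, draw $\lambda_{i+1}$ with probability proportional to $\max\{q_{i+1}-q_i,0\}$.

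Write $d(q,q')=\frac12\|q-q'\|_1$. Given the entire past, $\lambda_i$ has distribution $q_i$, and $\lambda_{i+1}\ne\lambda_i$ with probability $d(q_i,q_{i+1})$.

**Lemma 1** *Whenever $j$ lightpaths are active on a link, their wavelengths on that link, listed in any fixed order, are distributed as $(X_1,\dots,X_j)$.*

**Proof:** An arrival preserves the statement by (1). A departure deletes a position that does not depend on the random choices. It therefore preserves the statement by the permutation invariance of $X$. □

Let $u$ be the uniform distribution on $\Lambda$, and put
$$\beta=\Pr(\text{letter }1\text{ occurs }\kappa\text{ times among }X_1,\dots,X_{M-1}).$$

**Lemma 2** *At every arrival, the distribution (1) satisfies $\mathbb E\,d(q,u)\le\beta$.*

**Proof:** Let $q^*$ be the distribution of $X_M$ given $X_1,\dots,X_{M-1}$. It is uniform on the letters that are not yet exhausted. Thus $d(q^*,u)$ equals the fraction of exhausted letters, whose expectation is $\beta$.

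By permutation invariance, $q$ is also the distribution of $X_M$ given $X_1,\dots,X_j$. Hence $q=\mathbb E(q^*\mid X_1,\dots,X_j)$. The claim follows from Lemma 1 and Jensen's inequality. □

### 3.2 Comparison with Erlang's Formula

Let $\mu=M/W=\kappa-t$. For $t>0$, there is a unique $a>0$ such that the distribution $g(n)\propto a^n/n!$ on $\{0,\dots,\kappa\}$ has mean $\mu$. Erlang's loss probability for carried load $\mu$ is
$$B=g(\kappa)=\frac{a^\kappa/\kappa!}{\sum_{n=0}^\kappa a^n/n!}.$$
For $t=0$, we set $B=1$.

A nonnegative sequence $f$ is *log-concave* if its support is an interval and $f(n)^2\ge f(n-1)f(n+1)$ for all $n$. Convolution preserves this property. We need a standard comparison, cf. [15].

**Lemma 3** *Let $f,g$ be distributions on the nonnegative integers with equal means. Let $f$ have finite support, and let $f=rg$ with $r$ log-concave. Then $\sum\varphi f\le\sum\varphi g$ for every convex $\varphi:\mathbb R\to\mathbb R$. If $g$ vanishes above $\kappa$, then also $f(\kappa)\le g(\kappa)$.*

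**Proof:** The set $J=\{n:f(n)>g(n)\}$ is a finite interval. If it is empty, then $f=g$. Otherwise, subtract from $\varphi$ the affine function that agrees with it at $\min J-\frac12$ and $\max J+\frac12$. This leaves $\sum\varphi(f-g)$ unchanged and makes every term nonpositive.

If $g$ vanishes above $\kappa$ and $\kappa\in J$, then $\sum_n(n-\min J+\frac12)(f(n)-g(n))>0$. This contradicts the equality of the means. □

**Lemma 4** *We have*
$$\beta\le B\le\frac{\min\{1,\;6e^{-t^2/(8\kappa)}\}}{t+1}.$$

**Proof:** We may assume $t>0$. Let $f$ be the distribution of the number of occurrences of letter $1$ in $X$. It has mean $\mu$. Moreover, $f(n)\propto b(M-n)/n!$ for $0\le n\le\kappa$, where $b$ is the convolution of $W-1$ copies of the log-concave sequence $(1/i!)_{0\le i\le\kappa}$. Thus $f/g$ is log-concave, and Lemma 3 gives $\beta\le f(\kappa)\le B$.

Let $S$ have the log-concave distribution $s(j)=g(\kappa-j)$, so that $\mathbb ES=t$ and $s(0)=B$. Log-concavity gives $s(0)s(i+j)\le s(i)s(j)$. Summing over $i\ge0$ yields
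$$B\,\Pr(S\ge j)\le s(j). \tag{2}$$
Summing (2) over $j\ge0$ gives $B(t+1)\le1$.

Next, apply Lemma 3 to $g$ and the Poisson distribution with mean $\mu$. It shows that $g$ obeys the Poisson Chernoff bound: the mass at or above $x>\mu$ is at most $e^{x-\mu}(\mu/x)^x\le e^{-(x-\mu)^2/(2x)}$. Therefore
$$\Pr(S\le t/2)\le\delta:=e^{-t^2/(8\kappa)}.$$
If $\delta>\frac12$, we are done. Otherwise, sum (2) over the at least $(t+1)/3$ integers in $[0,t/2]$. This gives $B(t+1)/6\le\delta$. □

The triangle inequality for $d$ and Lemmas 2 and 4 now give our main result.

**Theorem 1** *For every network and every request sequence fixed in advance, the completion rule serves all lightpaths. A transit between links $\ell$ and $\ell'$ uses a converter with probability at most*
$$\beta_\ell+\beta_{\ell'}\;\le\;B_\ell+B_{\ell'}\;\le\;\frac1{t_\ell+1}+\frac1{t_{\ell'}+1}.$$
*If all links have the same $\kappa$ and $M$, the cost is at most $2BM\le12Me^{-t^2/(8\kappa)}/(t+1)$.*

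The bound depends neither on the lengths of the routes nor on how long the network has been running.

## 4 Lower Bounds

Throughout this section, all links have the same $\kappa$ and $M$.

### 4.1 Randomized Algorithms

At high load, Theorem 1 is best possible up to absolute constants in the factor and in the exponent.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. If $t\le c\kappa$, there is a line network on which every randomized online algorithm has cost at least*
$$c\,M\,\frac{e^{-Ct^2/\kappa}}{t+1}.$$
*This holds even for sequences that need no converter when they are known in advance.*

**Proof:** Take a line with $D$ links. First, $M$ *short* lightpaths arrive on each link, using that link only. Then $M$ steps follow. In each step, one short lightpath departs from every link, and one *long* lightpath arrives that uses the whole line. The departure orders on the links are uniformly random and independent. It suffices to bound the expectation over these orders, since some fixed choice is then at least as expensive.

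If the orders are known, give wavelength $j$ modulo $W$ to all lightpaths that depart or arrive in step $j$. This needs no converter.

Now consider an online algorithm. Condition on the wavelengths of the short lightpaths, and let $n_\ell^\lambda$ of them use $\lambda$ on $\ell$. Then $\sum_\lambda(\kappa-n_\ell^\lambda)=tW$. We may assume $t\le\kappa/10$. This implies $\lfloor M/2\rfloor\ge\kappa W/4$, and at least $4W/5$ wavelengths on each link have $n_\ell^\lambda\ge\kappa/2$.

For such a wavelength, $p=n_\ell^\lambda/M$ lies in $[1/(2W),5/9]$. Its number $H$ of departures during $w\le M/2$ given steps is hypergeometric, with variance
$$v=wp(1-p)\frac{M-w}{M-1}\ge\frac w{9W}. \tag{3}$$
We use the fact that a hypergeometric variable is distributed as a sum of independent $0/1$ variables [14].

*Case 1: $t\le\sqrt\kappa/400$.* Let $D=2$ and
$$w=\min\{\lfloor M/2\rfloor,\lceil200^2(t+1)^2W\rceil\}.$$
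Then $w\ge W/4$ and $\sqrt{wW}\ge200tW$.

Let $U$ be the difference of two independent copies of $H$. We have $\mathbb EU^2=2v$ and $\mathbb EU^4\le2v(1+6v)$. By Hölder's inequality and $v\ge1/36$, every constant $y$ satisfies
$$\mathbb E|H-y|\ge\tfrac12\mathbb E|U|\ge\frac v{\sqrt{1+6v}}\ge\frac1{20}\sqrt{\frac wW}.$$

Consider a window of $w$ consecutive steps. Let $H_\ell,G_\ell\in\mathbb Z^\Lambda$ count its departures and arrivals on link $\ell$ by wavelength. The vectors $H_1,H_2$ are independent, so
$$\mathbb E\|H_1-H_2\|_1\ge\sqrt{wW}/25.$$
Each link has exactly $tW$ free channels before and after the window. Hence $\|H_\ell-G_\ell\|_1\le2tW$. The number of long lightpaths converted in the window is at least $\frac12\|G_1-G_2\|_1$, whose expectation is therefore at least
$$\tfrac12\big(\sqrt{wW}/25-4tW\big)\ge\sqrt{wW}/100.$$
There are at least $M/(2w)$ disjoint windows, and long lightpaths never depart. In expectation, at least $M\sqrt{W/w}/200=\Omega(M/(t+1))$ converters are in use at the end.

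*Case 2: $t>\sqrt\kappa/400$.* Stop after $w=\lfloor M/2\rfloor$ steps. Let $O_\ell^\lambda$ count the remaining short lightpaths with wavelength $\lambda$ on $\ell$. Call $(\ell,\lambda)$ *good* if $n_\ell^\lambda\ge\kappa-4t$. On each link, at most $W/4$ pairs are not good. Thus at least $W/2$ wavelengths are good on at least $D/2$ links.

Feller's lower tail estimate [7] (see also [13]) provides an absolute $c_0>0$ such that a sum of independent $0/1$ variables with variance $v\ge1/c_0$ exceeds its mean by at least $y\in[0,c_0v]$ with probability at least $c_0e^{-y^2/(c_0v)}$. For a good pair, $O_\ell^\lambda$ has variance at least $\kappa/36$ by (3). Since $\sqrt\kappa/400<t\le c\kappa$, the estimate applies with $y=812t$ when $c$ is small enough.

The links are independent. We can therefore choose $D=O(e^{Ct^2/\kappa})$ so that each of the above $W/2$ wavelengths has such an excess on some good link with probability at least $\frac12$.

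Let $A^\lambda$ be the average of $O_\ell^\lambda$ over the links. When the excess occurs, $\max_\ell O_\ell^\lambda\ge\mathbb EA^\lambda+y-4t$. Moreover, the maximum is always at least $A^\lambda$, and $\mathbb E|A^\lambda-\mathbb EA^\lambda|\le\sqrt\kappa\le400t$. For these wavelengths,
$$\mathbb E\big(\max_\ell O_\ell^\lambda-A^\lambda\big)\ge\tfrac12(y-4t)-400t=4t.$$
Since $\sum_\lambda A^\lambda=M-w$, we obtain $\mathbb E\sum_\lambda\max_\ell O_\ell^\lambda\ge M-w+2tW$.

At most $\sum_\lambda(\kappa-\max_\ell O_\ell^\lambda)$ long lightpaths are unconverted, which is at most $w-tW$ in expectation. So the cost is at least $tW/D$. Finally, $tW\ge M/(400^2t)$. □

### 4.2 Deterministic Algorithms

Randomization cannot be removed from Theorem 1.

**Lemma 5** *If $t\le\kappa/18$, every deterministic online algorithm can be forced to use at least $\kappa W/6$ converters on a line with two links.*

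**Proof:** Place $M$ one-link lightpaths on each link. Split $\Lambda$ into sets $\Lambda_1,\Lambda_2$ of size at most $\lceil W/2\rceil$. On link $i$, remove all lightpaths whose wavelength is not in $\Lambda_i$. Then add $M-\lceil W/2\rceil\kappa$ lightpaths that use both links.

Link $i$ has at most $tW$ free channels in $\Lambda_i$, so at most $2tW$ new lightpaths avoid conversion. At least $\lfloor W/2\rfloor\kappa-3tW\ge\kappa W/6$ are converted. □

### 4.3 Arbitrary Loads

The next bound is weaker by a polynomial factor, but it holds at every load and even for static MCWAP.

**Theorem 3** *For all $\kappa,W,M$, there is a static instance with $M$ lightpaths on every link in which every feasible assignment converts at least a fraction $\beta/(10M^2W)$ of the transits.*

**Proof:** Assume $\beta>0$, so that $M\ge2$. Take a uniformly random feasible word of length $M-1$, and let $F$ be its fraction of exhausted letters. Then $\beta=\mathbb E(F(1-F))/\mathbb E(1-F)\le\mathbb EF$. Consequently,
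$$|\Omega|/W^M\le1-\mathbb EF\le e^{-\beta}.$$

The same bound holds for the probability that $M$ independent letters with any common distribution form a word in $\Omega$. Indeed, suppose that two letters occur $r$ times in total. Both respect the capacity with probability $\Pr(r-\kappa\le\mathrm{Bin}(r,s)\le\kappa)$, where $s$ is the relative weight of the first. This is constant in $s$ unless $\kappa<r\le2\kappa$. In that range, its derivative has the sign of $(1-s)^{2\kappa+1-r}-s^{2\kappa+1-r}$. So averaging two letter probabilities never decreases the probability of $\Omega$, and the uniform distribution maximizes it.

Now take $h$ consecutive layers of $b$ parallel links, and $n=bM$ lightpaths that cross all layers. Independently in each layer, divide the lightpaths uniformly at random into $b$ groups of size $M$, one for each link.

Fix the wavelengths of all lightpaths in one layer. Listing them in random order gives a word of $n$ independent letters, drawn with the empirical frequencies and conditioned on having exactly those frequencies. The conditioning event is the most likely of at most $(n+1)^W$ outcomes. Hence the layer is feasible with probability at most $(n+1)^We^{-\beta b}$.

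Let $\alpha=\beta/(10M^2W)$. Since $\beta\ge W^{-M}$, we have $\ln(eW/\alpha)\le5MW$. The number of assignments that convert at most a fraction $\alpha$ of the transits is therefore at most
$$W^n(eW/\alpha)^{\alpha nh}\le W^ne^{\beta bh/2}.$$
The expected number of feasible ones is at most $W^n\big((n+1)^We^{-\beta b/2}\big)^h$. This is less than one if first $b$ and then $h$ are chosen large. □

Suppose that $W$ is fixed and the utilization $M/(\kappa W)$ stays bounded away from one. Then $\beta$ is exponentially small in $\kappa$, while Theorems 1 and 3 differ by a factor $O(\kappa^2)$. Thus even complete knowledge of static traffic does not improve the worst-case exponent of the completion rule.

## 5 Incremental Traffic

We now consider sequences without departures and allow links to fill completely. In this section, $W$ is fixed and all implied constants may depend on it.

**Theorem 4** *For sequences without departures on networks with at most $\kappa$ fibers per link, the least cost of an online algorithm is $\Theta(\kappa^{1/2})$ in the deterministic case and $\Theta(\kappa^{1/3})$ in the randomized case, as $\kappa\to\infty$.*

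The proof occupies the next two subsections. We write $u_\lambda=e_\lambda-\frac1W\mathbf 1\in\mathbb R^W$, and $\|\cdot\|$ for the Euclidean norm. Note that $\frac12\le\|u_\lambda\|^2\le1$.

### 5.1 Algorithms

Both algorithms first *propose* a wavelength for each link of the new lightpath. If a proposed wavelength is exhausted, it is replaced by any available one. Each replacement adds at most two converters.

Let $n_j^\lambda$ count the proposals of $\lambda$ among the first $j$ lightpaths on a link $\ell$. Call $j$ *critical* if $n_j^\lambda>\kappa_\ell$ for some $\lambda$. The first replacement occurs at a critical index, and all later indices are critical too. Suppose that
$$\mathbb E(n_j^\lambda-j/W)^2\le\sigma^2\quad\text{for all }j,\lambda, \tag{4}$$
where $\sigma\ge1$. By Chebyshev's inequality, $j$ is critical with probability at most $\min\{1,W^3\sigma^2/(\kappa_\ell W-j)^2\}$. Summing over $j$, the expected number of critical indices is $O(\sigma)$.

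*Deterministic algorithm.* Complete the proposals made so far on $\ell$ to a list of length $\kappa_\ell W$ by independent uniform letters. Let $\Phi_\ell$ be the expected number of critical indices of this list. Initially $\Phi_\ell=O(\sqrt\kappa)$, since (4) holds with $\sigma^2=\kappa$.

Proposing one uniformly random wavelength for an entire route leaves the expectation of $\sum_\ell\Phi_\ell$ unchanged. So some wavelength does not increase this sum, and we propose that one. The number of replacements on $\ell$ is at most $\Phi_\ell$, and the terms of unused links never change. Hence the cost is $O(\sqrt\kappa)$.

*Randomized algorithm.* We first describe a walk that processes *pieces*, that is, subpaths of at most $2^i$ links. Its state $Z\in\mathbb R^{L\times\Lambda}$ starts with independent centered Gaussian coordinates of standard deviation $\sigma_i=2W^{3/2}2^{i/2}$. Let $f$ be the density of this initial state.

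For a given piece, let $s_\lambda$ equal $u_1+\dots+u_\lambda$ on each of its links and zero elsewhere. Thus $s_0=s_W=0$. Put $m(y)=\min_\lambda f(y+s_\lambda)$. The walk draws $\lambda$ uniformly and accepts the piece with probability $m(Z-s_{\lambda-1})/f(Z)$. On acceptance, it proposes $\lambda$ for the whole piece and adds $s_\lambda-s_{\lambda-1}$ to $Z$.

If $Z$ has density $f$, then the density leaving a point $x$ is $\frac1W\sum_\lambda m(x-s_{\lambda-1})$. The density entering it is $\frac1W\sum_\lambda m(x-s_\lambda)$. These sums agree, so $Z$ keeps the density $f$ along any fixed sequence of pieces. A shift by $s$ changes this Gaussian by at most $\|s\|/(2\sigma_i)$ in total variation. Hence a piece is refused with probability
$$\int(f-m)\le\sum_\lambda\frac{\|s_\lambda\|}{2\sigma_i}\le\frac{W\sqrt{2^iW}}{2\sigma_i}=\frac14.$$

Choose $D=2^r=\Theta(\kappa^{2/3})$, and run independent walks for $i=r,\dots,1$. Cut each route after every $D$ links and offer the pieces to walk $r$. A piece refused by walk $i$ passes to level $i-1$. If it has more than $2^{i-1}$ links, it is first cut after that many. At level $0$, each link proposes the wavelengths in cyclic order.

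Given the walks above level $i$, the input of walk $i$ is fixed, so the preceding analysis applies. A route with $h$ links has at most $h/2^{i-1}$ possible cuts at level $i$. Each is made with probability at most $4^{-(r-i+1)}$. Including the initial cuts, its proposals change at most $2h/D$ times in expectation.

Furthermore, $n_j^\lambda-j/W$ is the sum of the displacements of the walks in coordinate $(\ell,\lambda)$, plus a term of absolute value at most one from level $0$. Thus (4) holds with $\sigma=1+2\sum_i\sigma_i=O(\sqrt D)$. The cost is $O(\kappa/D+\sqrt D)=O(\kappa^{1/3})$.

### 5.2 Matching Lower Bounds

Suppose that an algorithm has cost at most $\gamma$, and put $\sigma=16\gamma+8W$. Take nodes $0,\dots,D$, where $D$ is chosen below. Join $i-1$ and $i$ by two links $\ell_i^+,\ell_i^-$ with $\kappa$ fibers each. For each of these links and each $j\in\{1,\dots,\kappa\}$, attach at node $i$ a pendant link with $j$ fibers.

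We send up to $T=\kappa W$ lightpaths from $0$ to $D$. Each route is given by signs $\varepsilon_1,\dots,\varepsilon_D$. Let $Y_i$ start at zero and increase by $\varepsilon_iu_\lambda$ whenever such a lightpath uses $\lambda$ in layer $i$.

After any number $\tau\le T$ of these lightpaths, the sequence may end as follows. On each of the $2D$ parallel links, add fewer than $W$ one-link lightpaths, so that $jW$ channels remain for an integer $j$. If $j>0$, fill them with two-link lightpaths that continue on the associated pendant link with $j$ fibers.

These last lightpaths use every wavelength exactly $j$ times on the pendant link. Let $x$ be the sum of the vectors $u_\lambda$ over those of the first $\tau$ lightpaths that use the parallel link. Then at least $\frac12\|x\|_1-W$ of the last lightpaths are converted. The whole sequence uses at most $4D$ links, so
$$\mathbb E\sum_i\|Y_i(\tau)\|\le8\gamma D+4WD=\sigma D/2\qquad(0\le\tau\le T). \tag{5}$$
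In particular, at each time at least $D/2$ layers satisfy $\|Y_i\|\le\sigma$ in expectation.

Let $\psi(y)=\sqrt{\sigma^2+\|y\|^2}$. Its gradient has norm at most one, and its Hessian is at least $\sigma^2\psi^{-3}I$. Therefore
$$\psi(y\pm u_\lambda)\ge\psi(y)\pm\langle\nabla\psi(y),u_\lambda\rangle+\frac{\mathbf 1[\|y\|\le\sigma]}{45\sigma}. \tag{6}$$
For one arriving lightpath, let $g_i=\nabla\psi(Y_i)$ just before its arrival. Let $\lambda_i$ be its wavelengths and $k$ its number of maximal subpaths of constant wavelength. Put
$$A=\sum_i\varepsilon_i\langle g_i,u_{\lambda_i}\rangle.$$

Suppose that the signs can always be chosen so that $\mathbb E|A|\le\Gamma\,\mathbb Ek$. The values $\mathbb Ek$ of the $T$ lightpaths sum to at most $T+4\gamma D\le T+\sigma D$. Summing (6) and using (5) together with $\psi(y)-\psi(0)\le\|y\|$ gives
$$\frac{TD}{90\sigma}\le\frac{\sigma D}2+\Gamma(T+\sigma D).$$
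Consequently,
$$D\ge180\sigma\Gamma\quad\text{implies}\quad T\le180\sigma^2(1+\Gamma). \tag{7}$$

*Deterministic algorithms.* Here the $g_i$ are known before the route is chosen. By the theorem of Bárány and Grinberg [5], any sequence of vectors in $[-1,1]^W$ can be signed so that all partial sums lie in $[-2W,2W]^W$. Apply this to the vectors $(\langle g_i,u_\lambda\rangle)_\lambda$. Each subpath of constant wavelength then contributes at most $4W$ to $|A|$, so we may take $\Gamma=4W$. With $D=\lceil720W\sigma\rceil$, (7) yields $\sigma=\Omega(\kappa^{1/2})$.

*Randomized algorithms.* Choose all signs independently and uniformly in advance. For an interval $I$ of layers, put $S^\lambda(I)=\sum_{i\in I}\varepsilon_i\langle g_i,u_\lambda\rangle$. The signs of the new route are independent of the $g_i$, so $\mathbb ES^\lambda(I)^4\le3|I|^2$.

Each of the $k$ subpaths is a disjoint union of dyadic intervals, at most two of each length. Hölder's inequality gives
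$$|A|\le\sum_{2^j\le D}(2k)^{3/4}\Big(\sum_{I\text{ dyadic},\,|I|=2^j}\ \sum_\lambda S^\lambda(I)^4\Big)^{1/4}.$$
Applying it again to the expectation, and using $k\ge1$, we obtain
$$\mathbb E|A|\le(2\,\mathbb Ek)^{3/4}\sum_{2^j\le D}(3WD2^j)^{1/4}\le C\sqrt D\;\mathbb Ek,$$
where $C$ depends only on $W$. Take $\Gamma=C\sqrt D$ and $D=\lceil(180C\sigma)^2\rceil$. Then (7) yields $\sigma=\Omega(\kappa^{1/3})$.

Since $\sigma=16\gamma+8W$, this completes the proof of Theorem 4. □

## 6 Concluding Remarks

We have quantified how far spare fibers can replace wavelength converters under arbitrary traffic fixed in advance. For large $\kappa$ and $t\le\sqrt\kappa$, the optimal worst-case fraction of converted transits is of order $1/(t+1)$. The upper bound involves only the fibers and the peak load of each link. It can therefore be evaluated during dimensioning and routing, before any wavelength is assigned.

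Our guarantees concern the expected number of converters at each moment. They do not bound the peak over an unlimited period, and Lemma 5 shows that they fail for deterministic algorithms. Two questions remain open. The first is whether fractional solutions of the assignment formulation can be rounded equally well when the links carry different spectra. The second is how the bounds of Theorem 4 behave when $W$ grows with $\kappa$.
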